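\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Optimal Price of Under-Specified Noise\\ in Sub-Gaussian Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear bandit algorithm LinMED of Balagopalan and Jun has closed-form sampling probabilities and regret of roughly $d^2\log^2(n)/\Delta$, for dimension $d$, horizon $n$ and smallest gap $\Delta$. If it guesses that the sub-Gaussian parameter is $1$ and the truth is $\sigma_*^2>1$, its bound is multiplied by $\exp(\sigma_*^2)$. We give an anytime algorithm, also with closed-form probabilities, whose regret under the same guess is of order
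\[
\frac{v\,d(d+\log n)}{\Delta}+d^2\log^2 n+\exp\bigg(\frac{\sigma_*\sqrt{\log(1+\sigma_*^2)}}{d}\bigg),
\]
up to factors of $\log(1/\Delta)$ in the first two terms. Here $v\le\sigma_*^2$ bounds the noise variance and is unknown. The exponential penalty becomes additive, and its exponent shrinks by a factor of nearly $d\sigma_*$. We prove that this exponent is optimal up to a constant factor whenever it exceeds a constant multiple of $\log d$. Both results follow from matching bounds on the regret that must be spent to protect against a given noise level. We also show that the regret of LinMED itself can be $\exp(\Omega(\sigma_*^2))$.
\end{abstract}

\section{INTRODUCTION}

Linear bandits model repeated choices among items described by features, such as articles shown to a stream of readers. In round $t$ the learner picks $A_t$ from a set $\cA_t\subset\mathbb{R}^d$ and receives $Y_t=\ip{A_t}{\theta^*}+\eta_t$, where $\theta^*$ is unknown and $\eta_t$ is noise. Its performance is measured by the regret
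\begin{equation}
\Reg_n:=\sum_{t=1}^n\Big(\max_{a\in\cA_t}\ip{a}{\theta^*}-\ip{A_t}{\theta^*}\Big).
\end{equation}
Most algorithms set their exploration from a guess $\sigma^2$ of the sub-Gaussian parameter $\sigma_*^2$ and a guess $S$ of $\|\theta^*\|$. Their guarantees assume that neither guess is too small \citep{abbasi11,zhang23,oh26}. For the noise this is hard to verify, because $\sigma_*$ can be determined by rewards too rare to have been observed.

\citet{bj25} proposed LinMED, which has two useful properties. Its sampling probabilities are positive and explicit, as off-policy evaluation requires. Its two main theorems also hold for arbitrary guesses. For $\sigma<\sigma_*$, $S\ge\|\theta^*\|$ and their recommended regularizer, their Theorem~1 reads
\begin{equation}\label{eq:linmed}
\E\Reg_n=O\bigg(\frac{d^2\log^2n}{\Delta}\Big(\sigma^2\log\log n+\sigma_*^2e^{\sigma_*^2/\sigma^2}\Big)\bigg),
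\end{equation}
with logarithms of $d$ and $1/\Delta$ omitted. The same exponential multiplies $\sqrt n$ in their minimax bound. They leave open the fundamental limits of adapting to $\sigma_*$.

We determine these limits for algorithms with polylogarithmic regret, using an algorithm that we call LinRIE (Linear bandits with Residual-Inflated Ellipsoids). For this overview let $\sigma=S=1\ge\|\theta^*\|$ and put $\chi=\sigma_*\sqrt{\log(1+\sigma_*^2)}/d$.

First, LinRIE replaces the factor $e^{\sigma_*^2}$ in both theorems by an additive term $e^{\chi}$ that depends on neither $n$ nor $\Delta$. This term is bounded by a constant until $\sigma_*$ reaches order $d/\sqrt{\log d}$. Every arm still has a positive, closed-form probability.

Second, the term proportional to $1/\Delta$ drops from $d^2\log^2n$ to $d(d+\log n)$, and it scales with the actual variance. The closest instance-dependent bounds, those of \citet{zhang23} and \citet{oh26}, scale with the guess and require it to be valid (Table~\ref{tab}). The variance-adaptive algorithms SAVE \citep{zhao23} and LOFAV \citep{jun24} require a valid bound on the range of the noise, and their guarantees are optimal only up to logarithmic factors. Such factors matter here, because they end up in the exponent.

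Third, the exponent $\chi$ is optimal. For every $\alpha>0$, the smallest penalty compatible with regret $O(d^2\log^{1+\alpha}n)$ on noiseless instances is $\exp(\Theta(\chi^{1/\alpha}))$, provided $\chi^{1/\alpha}\gtrsim\log d$. Related trade-offs are known for multi-armed bandits. \citet{ashutosh21} show that consistency for every $\sigma_*$ rules out logarithmic regret and permits any slightly larger rate; see also \citet{gupta26}. \citet{hadiji23} and \citet{genalti26} trade distribution-dependent against distribution-free rates when the range or a moment is unknown. Our bounds give the finite-time price in the linear model as a function of $d$ and $\sigma_*$.

Finally, no sharper analysis of LinMED could give these results. We exhibit a two-armed instance on which its regret is $e^{\Omega(\sigma_*^2)}$ and that of LinRIE is polynomial in $\sigma_*$.

\begin{table}[t]
\centering\small
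\begin{tabular}{lccc}
\toprule
Algorithm & Term in $1/\Delta$ & Penalty if $\sigma_*>1$ & Full support\\
\midrule
SupLinUCB \citep{zhang23} & $d^2\log(n)/\Delta$ & no guarantee & No\\
EQOL \citep{oh26} & $d^2\log^2(n)/\Delta$ & no guarantee & No\\
LinMED \citep{bj25} & $d^2\log^2(n)/\Delta$ & factor $\sigma_*^2e^{\sigma_*^2}$ & Yes\\
LinRIE (Corollary~\ref{cor:gap}) & $v\,d(d+\log n)/\Delta$ & additive $e^{\chi}$ & Yes\\
\midrule
Lower bound (Corollary~\ref{cor:lower}) & & $e^{\Omega(\chi)}$ & \\
\bottomrule
\end{tabular}
\caption{Expected regret with guesses $\sigma=S=1$, omitting logarithms of $d$, $1/\Delta$ and $\log n$. LinRIE has a further term $d^2\log^2n$. The lower bound applies to every algorithm with this regret on noiseless instances, when $\chi\gtrsim\log d$.}
\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:warm} explains where $\chi$ comes from. Section~\ref{sec:alg} defines LinRIE. Sections~\ref{sec:main} and~\ref{sec:lower} state the upper and lower bounds. The appendices contain all proofs.

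\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Notations.}
We write $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, $a\wedge b=\min\{a,b\}$, and $e_i$ for the standard basis vectors. The symbol $\lesssim$ hides only absolute constants. For $R,x>0$ define
\[
\psi(R,x):=R\sqrt{\log(1+R^2/x^2)}.
\]
This function increases in $R$ and decreases in $x$. Since $\log(1+y)/y$ is decreasing and at most one,
\begin{equation}\label{eq:psi}
x\mapsto x\,\psi(R,x)\ \text{ is nondecreasing and at most }R^2.
\end{equation}

\paragraph{The stochastic linear bandit model.}
The arm sets are finite and nonempty, and they may depend on the past. Let $\E_t$ denote expectation given everything that precedes $Y_t$, including $\cA_t$ and $A_t$. Put $S_*=\|\theta^*\|$, $\Delta_{a,t}=\max_{b\in\cA_t}\ip{b-a}{\theta^*}$ and $\Delta_t=\Delta_{A_t,t}$.

\begin{assumption}\label{as:env}
All arms satisfy $\|a\|\le1$ and $\Delta_{a,t}\le B$. The noise is $\sigma_*^2$-sub-Gaussian: $\E_te^{\lambda\eta_t}\le e^{\lambda^2\sigma_*^2/2}$ for all $t$ and all $\lambda\in\mathbb{R}$.
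\end{assumption}

One may always take $B=2S_*$. The law of the noise may depend on the arm and on the history. Let $v\le\sigma_*^2$ be an almost sure bound on the variances $\E_t\eta_t^2$, and let $\Sigma_n=\sum_{t\le n}\E\eta_t^2\le vn$. The learner is given none of $\sigma_*,S_*,B,v,\Sigma_n$ and $n$.

\section{WARMUP: THE COST OF RULING OUT A RARE REWARD}\label{sec:warm}

This section is informal, and the proofs do not rely on it. Suppose that one arm always pays $\Delta$, and another has paid exactly $0$ on each of $N$ pulls. The learner wants to rule out, with error probability polynomially small in $n$, that the second arm has mean $2\Delta$ and $R^2$-sub-Gaussian noise.

A rule that looks only at the sample mean needs $N\approx R^2\log(n)/\Delta^2$. But the sample also has zero variance. An arm with mean $2\Delta$ can produce it only by hiding its mean in rare rewards, say of size $2\Delta/p$ and probability $p$. Such an arm has sub-Gaussian scale about $\Delta/(p\sqrt{\log(1/p)})$, which forces $p\gtrsim\Delta/\psi(R,\Delta)$. Hence $N\approx\psi(R,\Delta)\log(n)/\Delta$ pulls are needed and are enough. They cost regret $\psi(R,\Delta)\log n$.

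In dimension $d$ there are about $d$ directions to check. For constant gaps, a regret budget of $d^2\log^2n$ therefore protects against every $R$ with $\psi(R,1)\lesssim d\log n$. The true noise level is covered once $\log n\gtrsim\chi$, which suggests the penalty $e^{\chi}$.

To attain this for arbitrary arm sets, a confidence set must pay for $R$ only $d$ times, although it pays for the variance $d^2$ times. It must also lose no logarithm in the first of these costs: one extra factor of $\log n$ would stop the protected level from growing.

\section{RESIDUAL-INFLATED ELLIPSOIDS (LINRIE)}\label{sec:alg}

The building block is an ellipsoid $\{\theta:\|\theta-c\|_M\le1\}$, maintained by Algorithm~\ref{alg:ell}. Its width at an arm is $w(a)=\|a\|_{M^{-1}}$. The center takes a weighted least squares step of normalized length $h$. The ellipsoid is then enlarged by an amount of order $h^2$ in every direction, and of order $Lh^2$ along the observed direction only. The two enlargements cost $dh^2$ and $Lh^2$ in log-volume. For this reason the dimension and the confidence level $L\approx\log n$ enter the variance term as a sum.

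\begin{algorithm}[h]
\caption{Ellipsoid$(S,L,\rho,\gamma)$}\label{alg:ell}
\textbf{Input:} radius $S$, confidence level $L\ge1$, threshold $\rho>0$, rate $\gamma>0$
\begin{algorithmic}[1]
\STATE Set $c=0$ and $M=I/(2S^2)$.
\FOR{each observation $(A,Y)$ with $w:=\|A\|_{M^{-1}}>\rho$ (ignore the others)}
\STATE $u=A/w$, \quad $q=\gamma w\wedge\frac1{36L}$, \quad $h=q\,(Y-\ip{c}{A})/w$, \quad $m=36Lh^2\wedge\frac12$.
\STATE $c\leftarrow c+hM^{-1}u$, \ and then \ $M\leftarrow\big(M+(q-m)uu^\top\big)/(1+40h^2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrix $M$ stays positive definite, because $\|u\|_{M^{-1}}=1$ and $m\le1/2$. If $\gamma$ is too large for the actual variance, the ellipsoid may fail to shrink, but it still contains $\theta^*$ as long as $\gamma\lesssim1/(L\psi(\sigma_*,\rho))$. We can therefore run many rates side by side and use the best bound among them, with no variance estimate.

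\paragraph{Levels and banks.}
A \emph{level} is a number $k\in\{1,2,4,8,\dots\}$. LinRIE takes positive nondecreasing sequences $(R_k)$ and $(S_k)$ indexed by levels, with $S_k\le e^kS_1$. They specify the noise level and the norm against which it protects up to time $e^k$. \emph{Bank} $k$ consists of the ellipsoids with parameters $(S_k,8k,\rho_i,\gamma_{ij})$, where
\begin{equation}\label{eq:grid}
\rho_i=2^{-i}S_k,\qquad \frac1{\gamma_{ij}}=36\cdot8k\cdot2^j\big(\psi(R_k,\rho_i)+\rho_i\big),\qquad 0\le i\le5k,\quad 0\le j\le7k.
\end{equation}
It has at most $48k^2$ members. Let $k_0$ be the smallest level that is at least $d$. A bank $k\le k_0$ is \emph{active} in the rounds $t\le e^k$. A bank $k>k_0$ is active in the rounds $e^{k/2}<t\le e^k$. Each bank is initialized when it becomes active.

\begin{algorithm}[h]
\caption{LinRIE}\label{alg:main}
\textbf{Input:} sequences $(R_k)$ and $(S_k)$
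\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE For each $a\in\cA_t$, minimize over the ellipsoids of the active banks:
\[U_t(a)=\min\{\ip{c}{a}+w(a)\},\qquad \omega_t(a)=\min w(a).\]
\STATE Let $\hat a_t$ maximize $U_t$, and put $\hat\Delta_{a,t}=U_t(\hat a_t)-U_t(a)$.
\STATE With $0/0=0$ and $x/0=\infty$ for $x>0$, set
\[p_t(a)=\frac1{|\cA_t|}\exp\bigg(-\Big(\frac{\hat\Delta_{a,t}^2}{\omega_t(a)^2}\wedge1\Big)\log(t+1)\bigg)\quad\text{for }a\ne\hat a_t,\]
and give the remaining probability to $\hat a_t$.
\STATE Play $A_t\sim p_t$ and pass $(A_t,Y_t)$ to every active ellipsoid.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every arm has probability at least $1/((t+1)|\cA_t|)$. With Sherman--Morrison updates, round $t$ takes $O(d^2(d+\log t)^2|\cA_t|)$ operations.

Several ingredients come from earlier work. The exponential sampling weights are modeled on LinMED. Regression weights that decrease with uncertainty appear in \citet{he22}, \citet{zhou22} and \citet{zhao23}. The last of these and \citet{jun24} compute confidence radii from residuals and combine several ellipsoids. Dilating at each step while tracking the volume is the idea of the ellipsoid method, as used for contextual pricing by \citet{cohen20}. Slowly increasing the protection with time follows \citet{ashutosh21}. The new ingredient is the two-part enlargement in Algorithm~\ref{alg:ell} and its analysis.

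\section{MAIN RESULTS}\label{sec:main}

\begin{assumption}[Smallest gap]\label{as:gap}
Almost surely, every nonzero $\Delta_{a,t}$ with $t\le n$ is at least $\Delta>0$.
\end{assumption}

Let $\ell$ be the smallest level with $e^\ell\ge n$, so that $\ell\le\max\{1,2\log n\}$. Put $\Lambda_x=\log(e+S_\ell/x)$. Call a level $k$ \emph{adequate} if $S_k\ge S_*$ and $R_k\ge\sigma_*$. If the conditional law of every $\eta_t$ is symmetric about zero, require only $S_k\ge S_*$. Define
\[
n_0:=\sup\{e^k:k\text{ is not adequate}\},\qquad\sup\emptyset=0.
\]
We state two theorems for arbitrary inputs and then specialize them. In both, $\sigma_*$ appears only through $n_0$.

\begin{theorem}[Instance-dependent bound]\label{thm:gap}
Under Assumptions~\ref{as:env} and~\ref{as:gap}, for every $n\ge1$ the regret of LinRIE obeys
\[
\E\Reg_n\lesssim d\Lambda_\Delta\bigg(\frac{v(d+\ell)}{\Delta}+\ell\,\psi(R_\ell,\Delta)+\ell B\bigg)+S_1+Bn_0.
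\]
\end{theorem}

\begin{theorem}[Gap-free bound]\label{thm:free}
Under Assumption~\ref{as:env}, for every $n\ge1$ and $\eps>0$ the regret of LinRIE obeys
\[
\E\Reg_n\lesssim\sqrt{d(d+\ell)\Lambda_\eps\Sigma_n}+d\ell\Lambda_\eps\big(\psi(R_\ell,\eps)+B\big)+n\eps+S_1+Bn_0.
\]
\end{theorem}

Now fix guesses $\sigma,S>0$ and an exponent $\alpha>0$. Define $R_k$ and $\chi$ by
\begin{equation}\label{eq:tune}
S\,\psi(R_k,S)=\sigma^2dk^\alpha,\qquad
\chi:=\frac{S\,\psi(\sigma_*,S)}{d\sigma^2}\le\frac{\sigma_*^2}{d\sigma^2}.
\end{equation}

\begin{corollary}[Instance-dependent bound]\label{cor:gap}
Let Assumptions~\ref{as:env} and~\ref{as:gap} hold, and run LinRIE with \eqref{eq:tune} and $S_k=S\ge S_*$. For every $\sigma_*$,
\[
\E\Reg_n\lesssim\Lambda_\Delta\bigg(\frac{vd(d+\ell)+\sigma^2d^2\ell^{1+\alpha}}{\Delta}+Bd\ell\bigg)+S+B\exp(\chi^{1/\alpha}).
\]
When $\sigma=S=1$, we have more precisely
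\begin{equation}\label{eq:unit}
\E\Reg_n\lesssim\frac{vd(d+\ell)\Lambda_\Delta}{\Delta}+d^2\ell^{1+\alpha}\Lambda_\Delta^{3/2}+\exp(\chi^{1/\alpha}).
\end{equation}
The exponential terms are absent if $\chi\le1$ or if the noise is conditionally symmetric.
\end{corollary}

\begin{corollary}[Gap-free bound]\label{cor:free}
Under Assumption~\ref{as:env} and with the same inputs,
\[
\E\Reg_n\lesssim\sqrt{d(d+\ell)\ell\,\Sigma_n}+d\ell^2\big(\psi(R_\ell,S/n)+B\big)+S+B\exp(\chi^{1/\alpha}).
\]
\end{corollary}

The choice $\alpha=1$ is the one to compare with \eqref{eq:linmed}. Any $\alpha\in(1/2,1)$ improves both the power of $\log n$ and the growth of the exponent in $\sigma_*$. In Corollary~\ref{cor:free} only the first term is polynomial in $n$, and it involves neither guess. The corresponding term for LinMED is $\sigma d\sqrt n\log^{3/2}n$ even when the guesses are valid.

An under-specified norm is also paid for additively, by letting $S_k$ grow in Theorems~\ref{thm:gap} and~\ref{thm:free}. The choice $S_k=Sk$ adds at most $\log\ell$ to $\Lambda_x$ and contributes at most $\exp(S_*/S)$ to $n_0$. The choice $S_k=Se^{k-1}$ adds at most $\ell$ to $\Lambda_x$ and contributes at most $eS_*/S$ to $n_0$. The multiplier in the theorems for LinMED is at least $\exp(S_*^2/S^2)$.

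\paragraph{Key steps of the proofs.}
For one ellipsoid, let $\Phi=\|c-\theta^*\|_M^2$. The enlargement in all directions gives a recursion $\Phi'\le\max\{\Phi+X,1/2\}$ in which the dimension does not appear. The enlargement along the observed direction bounds $e^{LX}$ by one plus a clipped multiple of the noise, times a factor that supplies a negative drift. The drift outweighs the bias from clipping when $1/\gamma\gtrsim L\psi(\sigma_*,\rho)$. This proves coverage (Lemma~\ref{lem:cover}). A volume argument then shows that, for a suitable rate, the widths above $\rho$ cost regret $O(d\log(e+S/\rho)(1/\gamma+LB))$ (Lemma~\ref{lem:width}). The regret of a round is controlled by the width of every active ellipsoid, so the analysis may use the best member of each bank (Lemma~\ref{lem:regret}).

\section{LOWER BOUNDS FOR ALL ALGORITHMS AND FOR LINMED}\label{sec:lower}

The next theorem shows that protection against noise level $R$ and norm $S$ has a cost even on an instance with no noise and a small norm.

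\begin{theorem}\label{thm:lower}
Let $d\ge2$, $R>0$, $S\ge4\Delta>0$, $P=(d-1)\lfloor\log_4(S/\Delta)\rfloor$ and $n\ge P$. Fix any algorithm, which may know these numbers. Let $G_{\max}$ be the supremum of $\E\Reg_n$ over the $R^2$-sub-Gaussian instances with $S_*\le S$ and all nonzero gaps in $[\Delta/2,\Delta]$. There are a parameter of norm $\Delta$ and a fixed sequence of arm sets, each with at most two arms and all nonzero gaps equal to $\Delta$, on which
\[
\E\Reg_n\ge\frac{PD}{22}\log\frac{\Delta n}{16PG_{\max}}.
\]
Here $D=\psi(R,\Delta)$ if the rewards are noiseless, and $D=v/\Delta$ if the noise is $N(0,v)$ with $0<v\le R^2$.
\end{theorem}

Suppose that $G_{\max}\le\Delta n^{3/4}$ and $n\ge(16P)^8$. Then some instance with variance at most $v\le R^2$ has regret
\[
\Omega\Big(d\log(S/\Delta)\log(n)\big(v/\Delta+\psi(R,\Delta)\big)\Big).
\]
For $R\ge S$ and $\log n\ge d$, this matches Theorem~\ref{thm:gap} with $R_k=R$ and $S_k=S$ up to an absolute constant. For $\log n<d$, the remaining term is $vd^2\Lambda_\Delta/\Delta$. At unit noise and norm it is necessary up to the factor $\Lambda_\Delta$ once $n\ge d^2/\Delta^2$ \citep[Theorem~3]{oh26}.

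\begin{corollary}[The exponent is optimal]\label{cor:lower}
For all $\alpha,C_0>0$ there are $c,C>0$ with the following property. Let $d\ge2$. Suppose that an algorithm has $\E\Reg_n\le C_0d^2\log^{1+\alpha}n$ for all $n\ge3$, on all noiseless instances with $S_*\le1$ and nonzero gaps equal to $1/4$. Let $\chi=\psi(\sigma_*,1)/d$ satisfy $\chi^{1/\alpha}\ge C\log d$. Then on some $\sigma_*^2$-sub-Gaussian instance with $S_*\le1$ and nonzero gaps in $[1/8,1/4]$,
\[
\E\Reg_n\ge n^{2/3}\qquad\text{at}\qquad n=\big\lfloor\exp(c\chi^{1/\alpha})\big\rfloor.
\]
\end{corollary}

LinRIE satisfies the hypothesis by \eqref{eq:unit}. At the stated horizon, $\sigma_*=O(d\log^\alpha n)$, and $d$ is an arbitrarily small power of $n$ when $C$ is large. A term $\mathrm{poly}(d,\sigma_*,\log n)\sqrt n$ therefore cannot account for the regret. Both the instance-dependent and the gap-free bound of such an algorithm must contain a penalty $\exp(\Omega(\chi^{1/\alpha}))$.

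LinMED does not attain this exponent. Let $\alpha_{\rm emp},\alpha_{\rm opt}>0$ be its mixing weights, with $\alpha_0:=1-\alpha_{\rm emp}-\alpha_{\rm opt}>0$.

\begin{theorem}\label{thm:linmed}
Let $d=2$, $\cA_t=\{e_1,e_2\}$ and $\theta^*=e_1$. Let the noise be $N(0,\sigma_*^2)$ on $e_1$ and zero on $e_2$. If $n=\lfloor e^{\sigma_*^2/484}\rfloor\ge4/\alpha_{\rm emp}^2$, then LinMED with $\sigma=S=\lambda=1$ and $\delta_t=1/(t+1)$ has $\E\Reg_n\ge\alpha_0n^{3/4}/56$.
\end{theorem}

This noise is symmetric. By \eqref{eq:unit} with $\alpha=1$, LinRIE has regret $O(\sigma_*^4)$ at the same horizon.

\section{CONCLUSION}

At a regret budget of $d^2\log^2n$, the price of under-specifying the noise is additive, and its logarithm has order $\sigma_*\sqrt{\log\sigma_*}/d$ for large $\sigma_*$. Some questions remain. We have not identified the constant in the exponent. The term $Bd\ell\Lambda_\Delta$ is larger than the corresponding lower-order term for LinMED, and we have not shown it to be necessary when $R<S$. The leading term of Corollary~\ref{cor:free} exceeds by a factor $\sqrt{1+\log(n)/d}$ the rate $d\sqrt{n\log n}$, which is attainable when the reward range is known \citep{foster20}. Finally, our constants are large, and we have not evaluated LinRIE empirically.

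\appendix

\section{PROOFS}

This appendix uses two facts about a single ellipsoid, Lemmas~\ref{lem:cover} and~\ref{lem:width}. They are proved in Appendix~\ref{app:lem}.

\subsection{Good rounds}

Call round $t$ \emph{good} if $t>n_0$, every active ellipsoid contains $\theta^*$ at the start of the round, and $\hat\Delta_{A_t,t}\le\omega_t(A_t)$. In a good round, every arm satisfies
$\ip{a}{\theta^*}\le U_t(a)\le\ip{a}{\theta^*}+2\omega_t(a)$. Hence
\begin{equation}\label{eq:good}
\Delta_t\le U_t(\hat a_t)-U_t(A_t)+2\omega_t(A_t)\le3\omega_t(A_t).
\end{equation}

We bound the cost of the other rounds. The rounds $t\le n_0$ cost at most $Bn_0$. A bank $k$ that is active in a round $t>n_0$ has $e^k>n_0$, so it is adequate. By \eqref{eq:grid} and Lemma~\ref{lem:cover}, the probability that some member of an adequate bank $k$ ever loses $\theta^*$ is at most $48k^2e^ke^{-4k}$. Such a failure affects at most $e^k$ rounds, and the sum of $48k^2e^{-2k}$ over all levels is at most $11$. Finally, the arms with $\hat\Delta_{a,t}>\omega_t(a)$ have total probability at most $1/(t+1)$. Therefore
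\begin{equation}\label{eq:bad}
\E\sum_{t\le n}\Delta_t\one{t\text{ is not good}}\le B\big(n_0+11+\log(n+1)\big).
\end{equation}

\subsection{The regret lemma}

\begin{lemma}[Regret bound]\label{lem:regret}
Under Assumption~\ref{as:env}, for all $n\ge1$ and $\eps>0$, with $\Lambda=\Lambda_\eps$,
\begin{align*}
\E\sum_{t\le n}\Delta_t\one{\Delta_t\ge\eps}\lesssim{}&\min\bigg\{\frac{vd(d+\ell)\Lambda}{\eps},\ \sqrt{d(d+\ell)\Lambda\Sigma_n}\bigg\}\\
&+d\ell\Lambda\big(\psi(R_\ell,\eps)+B\big)+S_1+Bn_0.
\end{align*}
\end{lemma}

\begin{proof}
All gaps are at most $2S_*$, so we may assume $\eps\le2S_*$. By \eqref{eq:bad} it suffices to treat good rounds. Let $\mathcal K$ be the set of levels $k$ with $\ell\wedge k_0\le k\le\ell$. The active periods of these banks cover all rounds $t\le n$. Either $\mathcal K=\{\ell\}$, or every $k\in\mathcal K$ is at least $d$. In both cases
\begin{equation}\label{eq:geo}
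\sum_{k\in\mathcal K}k\le2\ell,\qquad\sum_{k\in\mathcal K}(d+k)\lesssim d+\ell,\qquad\sum_{k\in\mathcal K}\sqrt{d+k}\lesssim\sqrt{d+\ell}.
\end{equation}
Fix $k\in\mathcal K$, and consider the good rounds $t\le n$ of its active period that have $\Delta_t\ge\eps$. There are none unless $k$ is adequate, so assume that it is.

\emph{Choice of threshold.} Let $\rho=\rho_i$ be the largest threshold in bank $k$ that is at most $\eps/4$. If there is none, let $\rho=\rho_{5k}$. Since $\eps/4\le S_k$, we have $\rho>\eps/8$ in both cases. Thus $\log(e+S_k/\rho)\le4\Lambda$, and $\psi(R_k,\rho)\le8\psi(R_\ell,\eps)$ by \eqref{eq:psi}.

Rounds with $\eps\le\Delta_t\le3\rho$ occur only if $\rho=\rho_{5k}$. Together they cost at most $3e^k2^{-5k}S_k\le3e^{-k}S_1$. It remains to treat the rounds with $\Delta_t>3\rho$. These exist only if $\rho\le B$, which we now assume.

\emph{Choice of rate.} With $L=8k$, put
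\[
\Gamma_k=\frac{1152(d+L)v}{\rho}\wedge\sqrt{\frac{(d+L)\Sigma_n}{4d\Lambda}}.
\]
If $\Gamma_k>1/\gamma_{i,7k}$, then $\Gamma_k>2^{7k}\rho\ge e^kS_k$. The whole active period then costs at most $2S_*e^k\le2\Gamma_k$.

Otherwise take the smallest $j$ with $1/\gamma_{ij}\ge\Gamma_k$. Then
\[
1/\gamma_{ij}\le2\Gamma_k+36L\big(8\psi(R_\ell,\eps)+B\big).
\]
Let $w_t$ be the width of ellipsoid $(i,j)$ at $A_t$. By \eqref{eq:good}, each remaining round has $w_t>\rho$ and $\Delta_t\le B\wedge3w_t$. Lemma~\ref{lem:width} with $\bar\Lambda=4\Lambda$ bounds their expected cost by $2400\,d\Lambda(3/\gamma_{ij}+36LB)$.

In all cases, the expected contribution of bank $k$ is at most a constant times
\[
d\Lambda\Gamma_k+dk\Lambda\big(\psi(R_\ell,\eps)+B\big)+e^{-k}S_1.
\]
Sum over $k\in\mathcal K$, using \eqref{eq:geo} and $\rho>\eps/8$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:free}}

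Under Assumption~\ref{as:gap}, the left side of Lemma~\ref{lem:regret} with $\eps=\Delta$ equals $\E\Reg_n$. The first entry of the minimum gives Theorem~\ref{thm:gap}. For Theorem~\ref{thm:free}, use the second entry and add $n\eps$ for the rounds with $\Delta_t<\eps$. \qed

\subsection{Proofs of Corollaries~\ref{cor:gap} and~\ref{cor:free}}

By \eqref{eq:tune}, $R_k<\sigma_*$ holds exactly when $k^\alpha<\chi$. Hence $n_0\le\exp(\chi^{1/\alpha})$, and $n_0=0$ if $\chi\le1$ or the noise is symmetric. We may assume $\Delta\le2S$, since otherwise the regret is zero. By \eqref{eq:psi},
\[
\Delta\,\psi(R_\ell,\Delta)\le2S\,\psi(R_\ell,2S)\le2S\,\psi(R_\ell,S)=2\sigma^2d\ell^\alpha.
\]
Theorem~\ref{thm:gap} now gives the first bound.

If $\sigma=S=1$, take $B=2$ and note that $R_\ell^2\ge\psi(R_\ell,1)\ge1$. Then
\[
\log(1+R_\ell^2/\Delta^2)\le\log(1+R_\ell^2)+2\Lambda_\Delta\le4\Lambda_\Delta\log(1+R_\ell^2).
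\]
So $\psi(R_\ell,\Delta)\le2\sqrt{\Lambda_\Delta}\,d\ell^\alpha$, which gives \eqref{eq:unit}. Corollary~\ref{cor:free} is Theorem~\ref{thm:free} with $\eps=S/n$, for which $\Lambda_\eps\le2\ell$. \qed

\section{LEMMATA}\label{app:lem}

Throughout this appendix Assumption~\ref{as:env} holds. One copy of Algorithm~\ref{alg:ell}, with $S\ge S_*$, runs on a deterministic interval of $N$ rounds, which we renumber $1,\dots,N$. The arms may be chosen by any rule. Let $\Phi_t=\|c-\theta^*\|_M^2$ after round $t$, so that $\Phi_0\le1/2$.

In a round with an update, we drop the time index and mark updated quantities by a prime. Define
\[
r=\ip{c-\theta^*}{u},\qquad g=q\eta_t/w,\qquad\text{so that}\qquad h=g-qr.
\]
The quantities $r,q,w$ are determined before $Y_t$ is seen, and $r^2\le\Phi$ by Cauchy--Schwarz. In rounds without an update, set $q=g=h=r=0$. Since $u^\top M^{-1}u=1$, we have $\ip{c'-\theta^*}{u}=r+h$ and $\|c'-\theta^*\|_M^2=\Phi+2rh+h^2$. Therefore
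\begin{equation}\label{eq:id}
(1+40h^2)\,\Phi'=\Phi-r^2+(1+q-m)(r+h)^2.
\end{equation}

\begin{lemma}[Coverage]\label{lem:cover}
Suppose that $36L\gamma\,\psi(R,\rho)\le1$ for some positive $R\ge\sigma_*$, or that the noise is conditionally symmetric. Then $\Prob(\exists t\le N:\Phi_t>1)\le Ne^{-L/2}$.
\end{lemma}

\begin{proof}
In a round with an update and with $\Phi\le1$, put
\[
z=2(1+q)Lrg,\qquad X=\frac{z-(z^2\wedge|z|)}{L}-\frac{qr^2}{2}.
\]
In all other rounds put $X=0$. Steps 1 and 2 concern rounds of the first kind, where $|r|\le1$.

\emph{Step 1: $\Phi'\le\max\{\Phi+X,1/2\}$.} Substituting $h=g-qr$ in the cross term gives
\[
(1+q)(r+h)^2-r^2\le z/L-qr^2+(1+q)h^2.
\]
Also $(r+h)^2\ge r^2/2-h^2$ and $1+q+m\le2$. So \eqref{eq:id} yields
\begin{equation}\label{eq:s1}
(1+40h^2)\,\Phi'\le\Phi+z/L-qr^2-mr^2/2+2h^2.
\end{equation}
We claim that
\begin{equation}\label{eq:s2}
(z^2\wedge|z|)/L\le mr^2/2+qr^2/2+18h^2.
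\end{equation}
Note that $|z|\le3L|r|(|h|+q|r|)$ and $q\le Lq\le1/36$. If $m=36Lh^2$, then
\[
z^2/L\le18Lr^2h^2+18Lq^2r^4\le mr^2/2+qr^2/2.
\]
If $m=1/2$, then
\[
|z|/L\le3|rh|+3qr^2\le r^2/8+18h^2+r^2/12\le mr^2/2+18h^2.
\]
This proves \eqref{eq:s2}. Together with \eqref{eq:s1} it gives $\Phi'\le(\Phi+X+20h^2)/(1+40h^2)$. The right side is a convex combination of $\Phi+X$ and $1/2$.

\emph{Step 2: $\E_te^{LX}\le1$.} Let $\phi(z)$ be $z$ clipped to $[-1/2,1/2]$. For every real $z$,
\[
\exp\big(z-(z^2\wedge|z|)\big)\le1+\phi(z).
\]
For $|z|\le1/2$ this is the inequality $e^{z-z^2}\le1+z$ \citep[Lemma~1]{cesa07}. For $z>1/2$ the left side is at most $e^{1/4}<3/2$. For $z<-1/2$ it is at most $e^{-3/4}<1/2$. It therefore suffices to prove
\begin{equation}\label{eq:bias}
\E_t\phi(z)\le Lqr^2/2.
\end{equation}
For symmetric noise the left side is zero; this use of symmetry is in the spirit of \citet{pena99}. It is also zero if $r=0$.

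Otherwise $z$ is conditionally centered and $s^2$-sub-Gaussian, with $s=3L|r|qR/w$. Since $\phi(z)\le z+(-z-1/2)_+$,
\[
\E_t\phi(z)\le\int_{1/2}^\infty e^{-b^2/(2s^2)}\,db\le\int_{1/2}^\infty2b\,e^{-b^2/(2s^2)}\,db=2s^2e^{-1/(8s^2)}.
\]
Put $x=R/\rho$ and $y=L\gamma R$. From $q/w\le\gamma$ and $w>\rho$ we get $s\le3y$ and $2s^2\le18Lqr^2xy$. The hypothesis says that $36y\sqrt{\log(1+x^2)}\le1$. Hence
\[
\frac1{8s^2}\ge\frac1{72y^2}\ge18\log(1+x^2),\qquad 36xy\le\frac{x}{\sqrt{\log(1+x^2)}}\le\sqrt{1+x^2},
\]
where the last step uses $\log(1+x^2)\ge x^2/(1+x^2)$. Thus $\E_t\phi(z)\le\frac12Lqr^2(1+x^2)^{1/2-18}$, which proves \eqref{eq:bias}.

\emph{Step 3: excursions.} Suppose that $t_1\le N$ is the first time with $\Phi_{t_1}>1$. Let $t_0<t_1$ be the last earlier time with $\Phi_{t_0}\le1/2$. For $t_0<t\le t_1$ we have $\Phi_{t-1}\le1$ and $\Phi_t>1/2$, so $\Phi_t\le\Phi_{t-1}+X_t$ by Step 1. Hence $\sum_{t_0<t\le t_1}X_t>1/2$.

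For each fixed $t_0$, Step 2 shows that $\exp(L\sum_{t_0<t\le t'}X_t)$ is a nonnegative supermartingale in $t'$ that starts at one. By Ville's inequality it reaches $e^{L/2}$ with probability at most $e^{-L/2}$. Sum over the $N$ values of $t_0$.
\end{proof}

\begin{lemma}[Total width]\label{lem:width}
Let the interval lie within the first $n$ rounds, and let $\bar\Lambda\ge\log(e+S/\rho)$. If
\[
\frac1\gamma\ge\frac{1152(d+L)v}{\rho}\wedge\sqrt{\frac{(d+L)\Sigma_n}{d\bar\Lambda}},
\]
then $\E\sum_t(B\wedge3w_t)\one{w_t>\rho}\le600\,d\bar\Lambda\,(3/\gamma+36LB)$.
\end{lemma}

\begin{proof}
Put $Q=\sum_tq_t$, $H=\sum_th_t^2$ and $W=\E\sum_tg_t^2$. In a round with an update, $q$ equals $\gamma w$ or $1/(36L)$. Hence $B\wedge3w\le q(3/\gamma+36LB)$, and it suffices to show $\E Q\le600d\bar\Lambda$.

\emph{Step 1: volume.} We have $1+q-m\ge(1+q)(1-m)$, $\log(1+q)\ge q/2$ and $\log(1-m)\ge-2m$. So
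\[
\log\frac{\det M'}{\det M}=\log(1+q-m)-d\log(1+40h^2)\ge\frac q2-72(d+L)h^2.
\]
On the other hand, $\|u\|\le1/\rho$ gives $\operatorname{tr}M'\le\operatorname{tr}M+q/\rho^2$. By the AM--GM inequality and $1+ab\le(1+4a)(1+b/4)$,
\[
\log\frac{\det M_N}{\det M_0}\le d\log\Big(1+\frac{2S^2}{\rho^2}\cdot\frac Qd\Big)\le d\log\Big(1+\frac{8S^2}{\rho^2}\Big)+\frac Q4\le4d\bar\Lambda+\frac Q4.
\]
Combining the two bounds gives
\begin{equation}\label{eq:vol}
Q\le16d\bar\Lambda+288(d+L)H.
\end{equation}

\emph{Step 2: residuals.} We have $r+h=(1-q)r+g$, $\E_tg=0$ and $(1+q)(1-q)^2\le1-q$. For any value of $\Phi$, \eqref{eq:id} therefore implies
\[
\E_t\Phi'\le\Phi-qr^2+2\,\E_tg^2.
\]
By induction each $\Phi_t$ is integrable, and telescoping gives $\E\sum_tq_tr_t^2\le1/2+2W$. Since $\E_th^2=\E_tg^2+q^2r^2$ and $q\le1/(36L)$,
\[
\E H\le W+\frac{1/2+2W}{36L}\le2W+\frac1{72L}.
\]
Insert this in \eqref{eq:vol} and use $4(d+L)/L\le8d$ to get
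\[
\E Q\le24d\bar\Lambda+576(d+L)W.
\]

\emph{Step 3: variance.} In a round with an update, $\E_tg^2=(q/w)^2\,\E_t\eta_t^2$, with $q/w\le\gamma$ and $w>\rho$. Hence $W\le(\gamma v/\rho)\,\E Q$ and $W\le\gamma^2\Sigma_n$. If $1/\gamma$ is at least the first entry of the minimum, then $576(d+L)W\le\E Q/2$. Since $Q\le N$, this gives $\E Q\le48d\bar\Lambda$. If $1/\gamma$ is at least the second entry, then $(d+L)W\le d\bar\Lambda$, and $\E Q\le600d\bar\Lambda$.
\end{proof}

\section{LOWER BOUND ARGUMENTS}

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction combines geometrically growing features, as in \citet{li19}, with alternatives that hide their mean in rare rewards, as in \citet{ashutosh21} and \citet{hadiji23}.

\emph{The base instance.} Let $J=\lfloor\log_4(S/\Delta)\rfloor$ and $\tau=\lfloor n/P\rfloor\ge n/(2P)$. There are $P$ phases of $\tau$ rounds each. They are indexed in lexicographic order by $(i,j)$, with $1\le i\le d-1$ and $1\le j\le J$. In phase $(i,j)$ the arm set is $\{e_d,a_{ij}\}$, where $a_{ij}=4^{j-J}e_i$. In any remaining round it is $\{e_d\}$. The parameter is $\Delta e_d$. Let $N_{ij}$ count the pulls of $a_{ij}$, and mark this instance by the subscript $\mathrm b$. Its expected regret is $G=\Delta\sum_{i,j}\E_{\mathrm b}N_{ij}$, and $G\le G_{\max}$.

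\emph{The alternatives.} Alternative $(i,j)$ has the same arm sets until the end of phase $(i,j)$, and offers only $e_d$ afterwards. Its parameter is $\Delta e_d+2\Delta4^{J-j}e_i$, of norm at most $S/4+S/2$. Among the arms it offers, only $a_{ij'}$ with $j'\le j$ change their mean, from $0$ to $\mu_{j'}=2\Delta4^{j'-j}$. All nonzero gaps lie in $[\Delta/2,\Delta]$. In phase $(i,j)$ the arm $e_d$ has gap $\Delta$.

The other arms keep their reward laws. In the noiseless case, give $a_{ij'}$ the law from Lemma~\ref{lem:spike} below with mean $\mu_{j'}$. The Kullback--Leibler divergence of the point mass at zero from this law is $4\mu_{j'}/\psi(R,\mu_{j'})$. It is at most $8\mu_{j'}/D$, because $\psi(R,\mu_{j'})\ge\psi(R,2\Delta)\ge\psi(R,\Delta)/2$ by \eqref{eq:psi}. In the Gaussian case, use $N(\mu_{j'},v)$. The divergence is then $\mu_{j'}^2/(2v)\le\mu_{j'}/D$. In both cases the alternative belongs to the class that defines $G_{\max}$.

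\emph{Change of measure.} Let $K_{ij}=\mathrm{KL}(\Prob_{\mathrm b},\Prob_{ij})$ for the histories up to the end of phase $(i,j)$. By the chain rule,
\begin{equation}\label{eq:kl}
K_{ij}\le\frac{16\Delta}{D}\sum_{j'\le j}4^{j'-j}\,\E_{\mathrm b}N_{ij'}.
\end{equation}
The Bretagnolle--Huber inequality \citep[Theorem~14.2]{ls20} states that $\Prob_{\mathrm b}(F)+\Prob_{ij}(F^c)\ge\frac12e^{-K_{ij}}$ for every event $F$ of this history. Take $F=\{N_{ij}>\tau/2\}$. The regret is at least $\Delta\tau/2$ on $F$ in the base instance, and on $F^c$ in the alternative. So $2G_{\max}\ge\frac14\Delta\tau e^{-K_{ij}}$, which gives
\[
K_{ij}\ge\log\frac{\Delta n}{16PG_{\max}}.
\]
Summing \eqref{eq:kl} over all $P$ phases gives $\sum_{i,j}K_{ij}\le\frac{16}{D}\cdot\frac43G\le22G/D$. The theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

Take $c=(176C_0)^{-1/\alpha}$, so that $\log^\alpha n\le\chi/(176C_0)$. Since $n\ge\lfloor d^{cC}\rfloor$ and $d\ge2$, we can choose $C$ so that $n>(76d)^{12}$. Apply the noiseless case of Theorem~\ref{thm:lower} with $R=\sigma_*$, $S=1$ and $\Delta=1/4$. Then $P=d-1\ge d/2$ and $D\ge\psi(\sigma_*,1)=d\chi$. By the hypothesis,
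\[
\log\frac{n}{64PG_{\max}}\le\frac{22\,C_0d^2\log^{1+\alpha}n}{PD}\le\frac{44\,C_0\log^{1+\alpha}n}{\chi}\le\frac{\log n}{4}.
\]
Hence $G_{\max}\ge n^{3/4}/(64d)>n^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:linmed}}

We recall what is needed from Algorithm~1 of \citet{bj25}. It keeps the ridge estimate $\hat\theta_{t-1}$, the matrix $V_{t-1}=I+\sum_{s<t}A_sA_s^\top$ and the greedy arm $\hat a_t$. With $\lambda=1$ its forced exploration step is never triggered. It samples $a$ with probability proportional to $q_t(a)f_t(a)$, where
\[
f_t(a)=\exp\bigg(-\frac{\ip{\hat\theta_{t-1}}{\hat a_t-a}^2}{\beta_{t-1}\|\hat a_t-a\|^2_{V_{t-1}^{-1}}}\bigg),\qquad\beta_{t-1}=\Big(1+\sqrt{\log\det V_{t-1}+2\log t}\Big)^2.
\]
Here $f_t(\hat a_t)=1$, and $q_t$ is a distribution with $q_t(\hat a_t)\ge\alpha_{\rm emp}$ and $q_t(a)\ge\alpha_0/2$ for both arms.

In round one $f_1\equiv1$, so $A_1=e_1$ with probability at least $\alpha_0/2$. A standard normal variable exceeds $x\ge0$ with probability at least $(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge e^{-x^2}/7$. Take $x=11\log(n)/\sigma_*$, for which $x^2\le\frac14\log n$. Given $A_1=e_1$, we thus have $Y_1\le-10\log n$ with probability at least $n^{-1/4}/7$.

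Suppose that this happens, and that $e_1$ has not been pulled again before round $t$, where $2\le t\le n$. Then $V_{t-1}=\mathrm{diag}(2,t-1)$, $\hat\theta_{t-1}=(Y_1/2,0)$ and $\hat a_t=e_2$. The estimated gap of $e_1$ is at least $5\log n$. Also $\|e_2-e_1\|^2_{V_{t-1}^{-1}}\le3/2$ and $\beta_{t-1}\le9\log n$. So $f_t(e_1)\le n^{-3/2}$, and $e_1$ is pulled with probability at most $n^{-3/2}/\alpha_{\rm emp}$. As $n\ge4/\alpha_{\rm emp}^2$, with probability at least $1/2$ it is not pulled again by round $n$. Therefore
\[
\E\Reg_n\ge\frac{\alpha_0}{2}\cdot\frac{n^{-1/4}}{7}\cdot\frac{n-1}{2}\ge\frac{\alpha_0n^{3/4}}{56}.
\]
This proves the theorem. \qed

\subsection{A lemma on rare rewards}

\begin{lemma}\label{lem:spike}
For $\mu,R>0$, let $\kappa=4\mu/\psi(R,\mu)$ and $p=1-e^{-\kappa}$. Let $Y=\mu/p$ with probability $p$, and $Y=0$ otherwise. Then $\E Y=\mu$, the variable $Y-\mu$ is $R^2$-sub-Gaussian, and $-\log\Prob(Y=0)=\kappa$.
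\end{lemma}

\begin{proof}
Only the sub-Gaussian property needs proof. The Kearns--Saul inequality \citep{kearns98,berend13} states that a centered Bernoulli$(p)$ variable is $s_p^2$-sub-Gaussian, where
\[
s_p^2=\frac{1-2p}{2\log((1-p)/p)},\qquad s_{1/2}^2=\frac14.
\]
For $p\le1/2$, convexity gives $-\log(1-p)\le2p\log2\le2p\log(1/p)$. This implies $s_p^2\le1/(2\log(1/p))$. Since $s_p=s_{1-p}$, for every $p$ we get
\[
s_p^2\le\frac1{2T},\qquad T:=\max\{\log(1/p),\kappa\}\ge\log2.
\]
Put $x=R/\mu$, so that $\kappa=4/(x\sqrt{\log(1+x^2)})\ge4/x^2$. It suffices to show $2x^2p^2T\ge1$.

If $\kappa\ge1$, then $p\ge1/2$ and $x^2T\ge x^2\kappa\ge4$, which is enough. If $\kappa<1$, then $\kappa/2\le p\le\kappa$ and $x>2$. Hence $x\le4/\kappa\le4/p$, and $\log(1+x^2)\le\log(32/p^2)\le7T$. It follows that
\[
2x^2p^2T\ge\frac{x^2\kappa^2T}{2}=\frac{8T}{\log(1+x^2)}\ge1.\qedhere
\]
\end{proof}

\end{document}
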